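# TIGHT WALK-LENGTH BOUNDS FOR IDENTIFYING GRAPHS WITH DISTINGUISHABLE NODES FROM ANONYMOUS WALKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A distribution of random walks is a useful graph representation only if walks of affordable length retain the structure of the graph. For random walks with earliest visit time (WEAVEs), the SEED framework guarantees this at length 2|E| − 1, where a single walk can traverse every edge. In this paper, we show that far shorter walks suffice when nodes are easy to tell apart. For a connected graph on n nodes, let ℓ be the smallest size of a locating set, let s be the smallest difference between two neighborhoods, and put λ = min{ℓ, n/s}. We prove that WEAVEs of length O(λ log³ n) determine the graph up to isomorphism among connected n-node graphs. This holds whenever degrees differ by a bounded factor, and for every connected graph when the degree is a node attribute. A matching construction shows that the bound is optimal, including all three logarithms, for λ from a large constant up to n^{1−ε}.

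## 1 INTRODUCTION

Many graph learning methods describe a graph by the walks sampled from it. The SEED framework (Anonymous, 2020) samples WEAVEs, which are random walks in which each node is replaced by the time of its first visit. Its main theorem states that two connected graphs G and H are isomorphic if and only if their WEAVE distributions agree, provided that the length satisfies

$$k \ge 2\max\{|E(G)|,|E(H)|\}-1. \tag{1}$$

The proof finds one walk that displays the whole graph. On a dense graph with n nodes, such a walk has order n² steps.

Going below the number of nodes is challenging for two reasons. First, each walk sees a small part of the graph, and different walks share no node identities. Second, walk probabilities are distorted by degrees, which a short walk cannot observe.

In this paper, we replace (1) by

$$k \ge C\kappa^2\lambda\log^3 n, \tag{2}$$

where κ is the ratio of the largest to the smallest degree, and λ < n measures how hard it is to tell nodes apart. For Paley graphs, the length drops from order n² to O(log³ n), and the conclusion is still exact isomorphism. We divide the problem into three questions.

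**Q1: What do short walks reveal?** We show that length O(κ²v log n) determines the exact counts of all subgraphs on v nodes, even those with too many edges for the walk to traverse.

**Q2: How large must the subgraphs be?** We show that v = O(λ log² n) nodes suffice.

**Q3: Can the walks be shorter still?** We construct regular graphs for which (2) is optimal up to a constant factor.

## 2 RELATED WORK

**Anonymous walks.** WEAVEs without attributes are equivalent to the anonymous walks of Micali & Zhu (2016), who reconstruct a ball with m edges from walks of length 2(m + 1). Ivanov & Burnaev (2018) use these distributions as embeddings. Later guarantees for walk-based networks also rely on walks that can cover the graph (Kim et al., 2025; Chen et al., 2025).

**Subgraph counts and distinguishing sets.** Farhadian (2018) studies the reconstruction of almost all graphs from subgraphs of logarithmic order. Grochow & Urisman (2026) relate subgraph counts to separating polynomials. We use the same passage to sums of squares. Random distinguishing sets go back to Babai (1980), and Dahan et al. (2026) use related sets to bound the Weisfeiler–Leman dimension of approximate isomorphism. That algorithm can examine each placement of a set separately. Subgraph counts only give sums over all placements, which is the main difficulty here.

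**Techniques.** Our removal of degree weights is a one-sided form of the robust polynomials of Sherstov (2013). Isolating a binary vector by halving is folklore. Our lower bound builds on the parity graphs of Cai et al. (1992), the comparison of homomorphism counts in Roberson (2022), and the distance argument for expander codes (Sipser & Spielman, 1996).

Unlike the covering guarantees above, ours applies to walks that visit a vanishing fraction of the nodes. It assumes neither randomness nor asymmetry of the graph.

## 3 FROM WEAVE DISTRIBUTIONS TO ISOMORPHISM

Section 3.1 fixes notation. Sections 3.2 and 3.3 describe the two components of the argument, and Section 3.4 states the theorems. All proofs are in the Appendix.

### 3.1 OVERVIEW

Input graphs are simple and undirected, with n ≥ 2 nodes. We write log for the base-2 logarithm and N(u) for the neighborhood of u.

**WEAVE distribution.** A walk v₀, …, v_k starts at a uniform node and moves to a uniform neighbor at each step. Its WEAVE lists min{j : v_j = v_i} for each i, together with any attributes encountered. As in SEED, we assume that distinct WEAVEs have distinct encodings. The Wasserstein distance between two encoded distributions is then 0 exactly when the WEAVE distributions agree.

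**Graph parameters.** A set S ⊆ V(G) is *locating* if the sets N(u) ∩ S, for u ∉ S, are distinct. Let ℓ(G) be the smallest size of a locating set, and define

$$s(G)=\min_{u\ne w}|N(u)\,\triangle\,N(w)|,\qquad \lambda(G)=\min\Big\{\ell(G),\frac{n}{s(G)}\Big\},\qquad \kappa(G)=\frac{\max_u\deg u}{\min_u\deg u},$$

with n/0 = ∞. Every graph satisfies 1 ≤ λ(G) < n.

**Census.** The *pattern* of a tuple of nodes is the bit vector recording which entries are equal and which are adjacent. The *v-census* of a graph gives the number of v-tuples with each pattern.

The argument has two components.

- **Counting** recovers the census from the WEAVE distribution.
- **Naming** recovers the graph from the census.

### 3.2 COUNTING

WEAVE probabilities give homomorphism counts weighted by inverse degrees. We approximate the unweighted counts closely enough to round them to integers. We then show that graphs with O(v log n) edges already determine the v-census.

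**Lemma 1.** *Let G and H be connected graphs on n nodes, and let v ≥ 1. If their WEAVE distributions agree at some length k ≥ 260 κ(G)² v log n, then they have the same v-census.*

### 3.3 NAMING

A locating set gives every node a name, but the census mixes the correct placement of this set with all the wrong ones. We filter placements in rounds. Each round either names half of the unnamed nodes or discards enough placements to pay for itself.

**Lemma 2.** *There is an absolute constant C₀ with the following property. If two graphs G and H on n nodes have the same v-census for some v ≥ C₀ λ(G) log² n, then they are isomorphic.*

### 3.4 THEORETICAL RESULTS

The two lemmas give our main theorem. Its hypothesis involves the parameters of only one of the graphs.

**Theorem 1.** *There is an absolute constant C with the following property. Let G and H be connected graphs on n nodes, and let k ≥ C κ(G)² λ(G) log³ n. Their length-k WEAVE distributions are at Wasserstein distance 0 if and only if G and H are isomorphic.*

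The next theorem covers attributes, and removes the dependence on κ when degrees are recorded.

**Theorem 2.** *Theorem 1 also holds for graphs with node and edge attributes and for attribute-preserving isomorphism, with λ and κ computed on the underlying graph. If the degree is one of the node attributes, then k ≥ C λ(G) log³ n suffices.*

Finally, the bound cannot be improved, even for regular graphs.

**Theorem 3.** *There are absolute constants c, q₀, N₀ > 0 with the following property. For all integers q ≥ q₀ and N ≥ N₀q, there are two non-isomorphic connected regular graphs of the same order n ≤ N, both with s ≥ n/(8q), whose WEAVE distributions agree at every length k ≤ c q log³(N/q).*

Fix ε > 0, and let Λ lie between a large constant and N^{1−ε}. Consider the connected regular graphs with at most N nodes and λ ≤ Λ. By Theorems 1 and 3, the least length that separates all non-isomorphic pairs of equal order in this class is **Θ(Λ log³ N)**, with constants depending only on ε.

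## 4 COMPARISON

Table 1 evaluates both guarantees on several families of connected graphs. A strongly regular graph is primitive if it and its complement are connected. The bound on s for these graphs is due to Babai (1980).

| Family | s | Bound (1) | Theorem 1 |
|---|---|---|---|
| Paley graphs; almost all graphs | Θ(n) | Θ(n²) | O(log³ n) |
| Primitive strongly regular graphs | Ω(√n) | Ω(n^{3/2}) | O(√n log³ n) |
| d-regular, at most d/2 common neighbors per pair | ≥ d | nd − 1 | O((n/d) log³ n) |

Table 1: Walk lengths that guarantee exact isomorphism.

The results have the following limits.

- Bound (1) can be smaller on very sparse graphs, or on very irregular graphs without degree attributes. It also covers graphs of different orders.
- In terms of ℓ alone, a logarithmic gap remains. The graphs in Theorem 3 have ℓ = O(q log N), so for q ≤ N^{1−ε} they give Ω(ℓ log² N), against our O(ℓ log³ N).
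- Like (1), our guarantees concern exact distributions and not finite samples.

## 5 CONCLUSION

WEAVEs need not cover a graph in order to determine it. When degrees are comparable or recorded, length O(λ log³ n) suffices, and this order is optimal for λ from a large constant up to n^{1−ε}. We leave open whether the factor κ² can be removed without degree attributes.

## A PROOF FOR LEMMA 1

*Proof.* For K ∈ {G, H}, let A_K be the adjacency matrix, and put W_K(u,w) = A_K(u,w)/(deg u · deg w). For a loopless multigraph F and a symmetric matrix M indexed by V(K), define

$$\hom(F,M)=\sum_{\varphi:V(F)\to V(K)}\ \prod_{ab\in E(F)}M(\varphi(a),\varphi(b)).$$

Write hom(F,K) = hom(F,A_K). Set

$$e_0=\lfloor\log(2n^v)\rfloor,\qquad \gamma=\frac1{8\kappa(G)^2},\qquad D=\lceil 8e_0/\gamma\rceil.$$

The hypothesis gives k ≥ 2D.

**Weighted counts.** Let F be connected with e ≤ D edges. Take a closed walk f₀, …, f_{2e} in F that traverses each edge once in each direction. The event "v_i = v_j whenever f_i = f_j" is determined by the WEAVE.

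Its outcomes on the first 2e steps correspond to the homomorphisms φ with v_i = φ(f_i). The two traversals of an edge ab together contribute the factor W_K(φ(a),φ(b)). The event therefore has probability hom(F,W_K)/n, and so

$$\hom(F,W_G)=\hom(F,W_H). \tag{3}$$

**Range of the weights.** Let δ be the minimum degree of G, and put X_K = δ²W_K/2. The nonzero entries of X_G lie in [4γ, 1/2]. Apply (3) to two nodes joined by parallel edges. It shows that every polynomial of degree at most D with zero constant term has the same sum over the entries of X_G and of X_H.

First use x^j with j = ⌈2 log n⌉. The sum for G is at most 1, so every entry of X_H is at most 1.

Next use x(1 − x)^j with j = ⌈3 ln n/γ⌉. The sum for G is at most n² exp(−4γj), and all terms for H are nonnegative. Every nonzero entry of X_H is at least n⁻³. An entry in (0, γ) would therefore contribute at least n⁻³ exp(−2γj), which exceeds the whole sum. Hence the nonzero entries of both matrices lie in [γ, 1].

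**Removing the weights.** Let F be a connected simple graph with at most v nodes and with e edges, where 1 ≤ e ≤ e₀. Define

$$Q(x_1,\dots,x_e)=\sum_{\substack{j_1,\dots,j_e\ge1\\ j_1+\dots+j_e\le D}}\ \prod_{i=1}^e x_i(1-x_i)^{j_i-1}.$$

If some x_i is 0, then Q = 0. If all x_i lie in [γ, 1], then Q is the probability that independent geometric waiting times with parameters x_i have sum at most D. Since e ≤ γD/2, the Chernoff bound gives

$$1\ge Q\ge\Pr[\mathrm{Bin}(D,\gamma)\ge e]\ge1-\exp(-\gamma D/8)>1-n^{-v}.$$

For each map φ: V(F) → V(K), evaluate Q at the entries X_K(φ(a),φ(b)), ab ∈ E(F). Let Z_K be the sum of these values. There are at most n^v maps, so

$$\hom(F,K)-1<Z_K\le\hom(F,K).$$

Every monomial of Q contains every variable and has degree at most D. Thus (3) gives Z_G = Z_H, and rounding up gives hom(F,G) = hom(F,H).

Homomorphism counts multiply over components, and an isolated node contributes n. The equality therefore holds for every F with at most v nodes and at most e₀ edges.

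**Recovering the census.** Suppose that the difference of the two v-censuses is nonzero. It is a function on bit vectors whose support has size at most 2n^v. While several support points remain, choose a coordinate on which they differ and fix it to its less frequent value. After at most e₀ steps, exactly one remains.

The indicator of the resulting subcube is a polynomial of degree at most e₀ in the pattern bits, and its sums over the v-tuples of G and of H differ. However, the sum of each monomial is a homomorphism count. To obtain the corresponding graph, merge the entries required to be equal and join those required to be adjacent. If a loop arises, both sums are 0. Otherwise, the graph has at most v nodes and at most e₀ edges, so the sums agree. This is a contradiction. ∎

## B PROOF FOR LEMMA 2

*Proof.* Write λ = λ(G).

**Choosing locating sets.** For every set U of u ≥ 1 nodes of G, there is a locating set S with

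$$|S|\le8\lambda\ln n,\qquad |S\cap U|\le h(u):=\Big\lceil\lambda\Big(1+\frac{8u}{n}\ln n\Big)\Big\rceil. \tag{4}$$

If λ = ℓ(G), take a smallest locating set. Otherwise λ = n/s, and we include each node independently with probability p = min{1, 2 ln n/s}. The probability of missing some set N(a) △ N(b), a ≠ b, is below 1/2. By Markov's inequality, each of the events |S| > 4pn and |S ∩ U| > 4pu has probability at most 1/4. This proves (4).

**Tests and states.** A *test of order j* on t-tuples is a function of the form

$$f_K(y)=\sum_{z\in V(K)^j}g\big(\text{pattern of }(y,z)\text{ in }K\big),\qquad y\in V(K)^t.$$

Here K ranges over n-node graphs, and the real function g does not depend on K. Orders add under multiplication. A test can be regarded as having any higher order by adding unused variables and dividing by a power of n. Tests of order at most j therefore form a vector space. The sum Σ_y f_K(y) is determined by the v-census for any v ≥ t + j.

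A *state* is a nonempty set Y = {y : f_G(y) ≠ 0}, together with its test f. Its *cost* is t + j. We begin with t = j = 0 and f = 1, so |Y| = 1.

The *signature* of a node at y records the entries of y to which it is equal and those to which it is adjacent. The number N_τ(y) of nodes with signature τ is a test of order 1.

We maintain pairwise disjoint sets of signatures, called *names*. At every y ∈ Y, each name must contain the signature of exactly one node. Initially there are no names. When entries are appended to the tuples, a name is replaced by the set of all extensions of its signatures. Appending entries and discarding tuples both preserve the requirements on names.

**One round.** Suppose that there are n − u names, with u ≥ 1. Then exactly u nodes are unnamed at each y ∈ Y. Choose y° ∈ Y, and choose S by (4) for its set of unnamed nodes. Put h = h(u).

*Step 1: append entries.* Append one entry for each node of S. If that node is named at y°, require the entry to have the same name, which is a test of order 0. Leave the other new entries unrestricted.

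The new state has at most |Y|nʰ tuples, and it contains y\* = (y°, S). Since S is locating, the u unnamed nodes have distinct signatures at y\*. Let Θ be the set of these signatures. None of them belongs to a name. Call a tuple y *bad* if N_τ(y) = 0 for more than u/16 signatures τ ∈ Θ.

*Step 2: remove bad tuples.* If bad tuples remain, averaging gives a signature τ ∈ Θ that is absent at more than 1/16 of them. Multiply the test by N_τ. This removes those tuples and keeps y\*. After at most ⌈16 ln(8n^{2h})⌉ repetitions, at most |Y|n⁻ʰ/8 bad tuples remain.

*Step 3: halve.* While some τ ∈ Θ satisfies N_τ = 1 on at least half of the current tuples, but not on all of them, multiply the test by N_τ − 1. Each multiplication leaves a nonempty state of at most half the size. Let Y′ be the resulting state. It need not contain y\*.

The round *fails* if at least 1/8 of Y′ is bad. In that case we add no names, and Step 2 gives

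$$|Y'|\le|Y|\,n^{-h}. \tag{5}$$

Otherwise, the round *succeeds*. At a tuple that is not bad, at least 15u/16 signatures of Θ occur among the u unnamed nodes. At most u/16 of them can be repeated, so at least 7u/8 occur exactly once. Consequently, N_τ(y) = 1 for a fraction at least (7/8)² > 3/4 of the pairs (τ, y) ∈ Θ × Y′.

After Step 3, each τ satisfies N_τ = 1 either on all of Y′ or on less than half of it. More than u/2 signatures are therefore of the first kind. We make each of them a new name.

**Total cost.** Each successful round at least halves u. There are at most 1 + log n such rounds, and the sum B of their values of h satisfies

$$B\le(\lambda+1)(1+\log n)+16\lambda\ln n=O(\lambda\log n).$$

The quantity log |Y| starts at 0 and is never negative. A successful round increases it by at most h log n. By (5), a failed round decreases it by at least h log n. Hence the values of h over all rounds sum to at most 2B. In particular, the process ends with n names.

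By (4) and h ≥ λ, Steps 1 and 2 cost O(h log n) per round. Only Step 1 increases log |Y|, and it does so by at most 2B log n in total. There are thus at most 2B log n halvings. The cost so far is O(B log n), and log |Y| ≤ 2B log n.

**Fixing the edges.** For names σ and σ′, let M_σ(y) count the nodes with signature in σ. Let E_{σσ′}(y) count the ordered adjacent pairs with signatures in σ and σ′, respectively. These tests have orders 1 and 2.

On Y, each E_{σσ′} takes values in {0,1}. While one of them is not constant, multiply the test by E_{σσ′} or by 1 − E_{σσ′}, keeping the smaller part. This takes at most 2B log n steps.

We obtain a test f with cost t + j = O(λ log² n). On its support in G, every M_σ equals 1 and every E_{σσ′} equals a constant a_{σσ′}. The matrix (a_{σσ′}) is an adjacency matrix of G.

**Transfer to H.** The function

$$\Psi=\sum_\sigma(M_\sigma-1)^2+\sum_{\sigma,\sigma'}(E_{\sigma\sigma'}-a_{\sigma\sigma'})^2$$

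is a nonnegative test of order 4. In G we have

$$\sum_y f(y)^2>0,\qquad \sum_y f(y)^2\Psi(y)=0.$$

For a large enough C₀, we have v ≥ t + 2j + 4, so both sums take the same values in H. Some tuple y of H therefore satisfies Ψ_H(y) = 0.

At this tuple, each of the n names denotes exactly one node of H. These nodes are distinct because the names are disjoint, so they exhaust V(H). Their adjacency matrix is (a_{σσ′}). Hence H is isomorphic to G. ∎

## C PROOF FOR THEOREM 1

*Proof.* An isomorphism preserves walk probabilities and earliest visit times, so isomorphic graphs have equal WEAVE distributions.

Conversely, suppose that the distributions agree, and put v = ⌈C₀λ(G) log² n⌉. For a large enough C, Lemma 1 shows that the v-censuses agree. Lemma 2 then gives an isomorphism. ∎

## D PROOF FOR THEOREM 2

*Proof.* An attribute-preserving isomorphism preserves the WEAVE distribution. For the converse, note that only finitely many attribute values occur in G or H. Extend the pattern of a tuple by one bit for each entry and node value, and by one bit for each pair of entries and edge value.

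In the last part of Appendix A, a monomial now counts homomorphisms with prescribed attributes on some nodes and edges. Conflicting prescriptions give 0. Identity (3) holds for these restricted counts, including when F is a single node, because the prescriptions can be added to the WEAVE event. The rounding argument is unchanged once its sum is restricted to maps obeying the prescriptions. Thus Lemma 1 holds for the extended census.

In Appendix B, construct the names as before. Whether a named node or a named pair has a given attribute is a test of order at most 2, with values in {0,1} on Y. Make these tests constant together with the E_{σσ′}, and add their squared deviations to Ψ. The number of halvings is still at most log |Y|. The resulting isomorphism preserves attributes.

Finally, suppose that degrees are attributes. If every node of F has a prescribed attribute, then all the homomorphisms counted in (3) have the same known positive weight. Dividing by this weight and summing over prescriptions gives the unweighted counts directly. Length 2e₀ = O(v log n) then suffices in Lemma 1, whatever the value of κ. ∎

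## E PROOF FOR THEOREM 3

*Proof.* We construct a system of parity equations in which any contradiction involves Ω(qL²) equations, and in which reading one equation takes Ω(L) edges. Vectors and matrices in the construction are over 𝔽₂.

**Choice of vectors.** Let L be large, and choose the integer b with 8L ≤ 2ᵇ < 16L. Put

$$\alpha=\tfrac1{100},\qquad r=8L,\qquad m=r2^b<128L^2,\qquad L'=2L+b-2\le3L.$$

We claim that there are vectors g₁, …, g_r, u₁, …, u_m ∈ 𝔽₂^L and x₁, …, x_m ∈ 𝔽₂^{L′} with the following properties.

- **(a)** The g_i are distinct and nonzero, and every z ≠ 0 has ⟨g_i,z⟩ = 1 for at least r/4 indices. The x_p are distinct and nonzero, and every y ≠ 0 has ⟨x_p,y⟩ = 1 for at least m/4 indices.
- **(b)** No u_p is a sum of at most αL of the g_i. In particular, u_p ≠ 0.
- **(c)** Every nonempty set I of at most αL² indices satisfies Σ_{p∈I} u_p x_pᵀ ≠ 0.

Choose all the vectors independently and uniformly. By Hoeffding's inequality and a union bound, (a) fails with probability at most

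$$(r^2+m^2)2^{-L}+2^L\exp(-r/8)+2^{L'}\exp(-m/8)=o(1).$$

A set of size M has at most (3M/t)ᵗ subsets of size at most t, for 0 < t ≤ M. There are thus at most 2^{L/4} sums in (b), so (b) fails with probability at most m2^{−3L/4} = o(1).

For (c), fix I and put t = min{|I|, 2L}. Suppose that the first t vectors x_p, p ∈ I, have rank at most t/4. Then at least 3t/4 of them lie in the span of their predecessors, which has dimension at most L/2. This has probability at most 2ᵗ2^{−3Lt/8} ≤ 2^{−Lt/4}.

Otherwise, condition on the x_p. The L rows of the matrix in (c) are independent and uniform on a space of dimension greater than t/4. They all vanish with probability at most 2^{−Lt/4}. There are at most 2^{L²/4} admissible sets I, so (c) fails with probability at most

$$2\sum_{t=1}^{2L}(m2^{-L/4})^t+2\cdot2^{L^2/4}\,2^{-L^2/2}=o(1).$$

This proves the claim.

**The base graph.** Put η = α/256, and fix a power of two d₀ with 3/√d₀ ≤ η. We use the following consequence of Friedman's theorem (Friedman, 2008; Bordenave, 2020): for every sufficiently large q, there is a simple d₀-regular graph on q vertices whose second largest adjacency eigenvalue is at most 3√d₀. Such a graph is connected.

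For large L, d₀ divides m. Replace each edge by m/d₀ parallel edges to obtain an m-regular multigraph X. By the eigenvalue bound, for every nonempty vertex set J with |J| ≤ ηq, the degrees in X[J] sum to at most

$$m|J|\big(|J|/q+\eta\big)<\alpha L^2|J|. \tag{6}$$

At each vertex j, number the incident edges from 1 to m. If e receives the number p, write u_{je} = u_p and x_{je} = x_p.

**The graphs.** For β ∈ 𝔽₂^{E(X)}, define a bipartite graph G_β as follows.

- Its *left nodes* are the triples (j,i,y) with j ∈ V(X), 1 ≤ i ≤ r, and y ∈ 𝔽₂^{L′}.
- For each edge e of X with endpoints j and j′, its *right nodes* are the triples (e,z_j,z_{j′}) with z_j, z_{j′} ∈ 𝔽₂^L and

$$\langle u_{je},z_j\rangle+\langle u_{j'e},z_{j'}\rangle=\beta_e. \tag{7}$$

- A left node (j,i,y) is adjacent to a right node of e exactly when j is an endpoint of e and

$$\langle x_{je},y\rangle=\langle g_i,z_j\rangle. \tag{8}$$

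Put d = r2^{L′} = m2^{2L−2}. Each vertex j has d left nodes, and its incident edges have 2d right nodes in total. By (a) and (b), the graph is d-regular, and it has n = 2qd nodes. Two right nodes of distinct edges with a common endpoint have a common neighbor, since the two vectors x are independent. As X is connected, so is G_β.

We now compare neighborhoods.

- Nodes on opposite sides have disjoint neighborhoods. So do right nodes of edges without a common endpoint.
- Right nodes of distinct edges at j differ on half of the left nodes of j.
- Distinct right nodes of the same edge differ in some z_j. By (a), their neighborhoods differ on at least a quarter of the left nodes of j.
- Left nodes (j,i,y) and (j,i,y′) with y ≠ y′ differ on all right nodes of at least m/4 edges, by (a).
- Left nodes with (j,i) ≠ (j′,i′) differ on half of the right nodes of each edge at j. Indeed, the linear form that decides whether they differ is nonzero, and by (b) it is not the form in (7).

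Hence s(G_β) ≥ d/4 = n/(8q).

**Some G_β is not isomorphic to G₀.** Divide the nodes into *parts*, indexed by the pairs (j,i) and the edges e. Given a graph F, assign a part to each of its nodes so that every edge of F joins some (j,i) to an edge e at j. The homomorphisms with this assignment are the solutions of a linear system made of equations (7) and (8).

Only the right-hand side of this system depends on β, and it is zero when β = 0. Each assignment therefore contributes at most as much to hom(F,G_β) as to hom(F,G₀).

Now let F have one node for each part, with (j,i) adjacent to every edge at j, and consider the identity assignment. The g_i span 𝔽₂^L by (a). In any solution, the qr vectors y therefore determine all the vectors z through (8), and then determine β through (7). The system is thus solvable for at most 2^{qrL′} < 2^{qm/2} vectors β.

Choose a β for which it is not solvable. Since the homogeneous system has a solution, hom(F,G_β) < hom(F,G₀). The two graphs are not isomorphic.

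**Isomorphisms within the family.** For matrices B_j ∈ 𝔽₂^{L×L′}, consider the substitutions

$$(j,i,y)\mapsto(j,i,y+B_j^{\mathsf T}g_i),\qquad z_j\mapsto z_j+B_jx_{je}.$$

They preserve (8), so they give an isomorphism from G_β to G_{β+θ(B)}, where

$$\theta(B)_e=\sum_{j\in e}u_{je}^{\mathsf T}B_jx_{je}.$$

Put R = αηqL²/2. We claim that any set of at most R of these linear forms is independent.

Suppose that the forms indexed by a nonempty edge set I sum to zero. Let J be the set of endpoints of I. At each j ∈ J, the matrices u_{je}x_{je}ᵀ over the incident edges of I sum to zero. By (c), there are more than αL² such edges. Inequality (6) then forces |J| > ηq. Hence |I| > αL²|J|/2 > R, which proves the claim.

**Small graphs cannot detect β.** Let F have at most αLR edges. In the sum defining hom(F,G_β), fix the part of each node of F and the images of all nodes sent to the left. The remaining count is a product with one factor for each node w sent to the right. This factor counts the solutions of one equation (7) together with deg(w) equations (8).

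If deg(w) ≤ αL, then by (b) the form in (7) is outside the span of the other forms. The factor is then independent of β. The nodes sent to the right are pairwise nonadjacent, so at most R of them have larger degree.

It follows that hom(F,G_β) is a sum of functions, each depending on at most R coordinates of β. For uniformly random B, any such set of coordinates of β + θ(B) is uniformly distributed. Therefore

$$\hom(F,G_\beta)=\mathbb E_B\hom(F,G_{\beta+\theta(B)})$$

does not depend on β.

**WEAVE distributions.** Let k ≤ αLR, and fix a partition of {0, …, k}. Let F be the corresponding quotient of the path with k edges. The probability that the walk is constant on every block is hom(F,G_β)/(ndᵏ), or 0 if F has a loop. This probability does not depend on β.

By Möbius inversion over partitions, these probabilities determine the distribution of the exact equality pattern of the walk, which is its WEAVE. All the graphs G_β thus have the same WEAVE distribution for every k ≤ α²ηqL³/2.

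Finally, choose the largest L with 2qd ≤ N. Since log d = 2L + O(log L), we have L = Θ(log(N/q)). A large enough N₀ makes L as large as the construction requires. ∎
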